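# A Uniform LICQ with Polynomial Constants for Randomly Perturbed Monotone MPECs with a Fixed Number of Design Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a mathematical program with nonlinear complementarity constraints, $d$ design variables and any number of state variables. The data have $2d+2$ bounded derivatives near a box, the lower-level map is monotone, and the constant terms of the constraints are independent with densities at most $\phi$. We prove that, with high probability, the uniform LICQ of Fukushima and Tseng holds on the box with constants that, for fixed $d$, are inverse polynomial in the problem size and $\phi$. This is a quantitative Sard theorem with polynomial dependence on the dimension. The degree is linear in $d$, which is the best possible order, and the result fails without monotonicity. If the objective is also randomly tilted, then, for fixed $d$ and with high probability, the box contains polynomially many B-stationary points. An active-set Newton method approximates all of them to accuracy $\epsilon$ in a polynomial times $\log\log(1/\epsilon)$ real operations and evaluations.

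**Key words.** MPEC, B-stationary point, uniform LICQ, Sard's theorem, smoothed analysis.

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{lll}
\text{minimize} & f(z)+c^Tz & \\
\text{subject to} & G_i(z):=F_i(x,y)+q_i\ge 0 & i=1,\dots,m,\\
& H_i(z):=y_i\ge 0 & i=1,\dots,m,\\
& G_i(z)H_i(z)=0 & i=1,\dots,m,\\
& g_j(z)+b_j\le 0 & j=1,\dots,p,
\end{array}\tag{1}
$$

where $z=(x,y)\in\Re^d\times\Re^m$, $d\ge1$ and $n=d+m$. The functions $f,F,g$ are smooth and may be nonlinear, $F(x,\cdot)$ is monotone, and $q,b,c$ are random.

For affine constraints, Fukushima and Tseng [7] gave an active-set algorithm whose analysis rests on a *uniform LICQ*: at nearly feasible points, the gradients of the nearly active constraints are linearly independent with a margin. That margin enters both their tolerances and their guaranteed descent. Their test problems have $d=8$ and $m$ up to 200, most with a monotone lower level. One would like to know how small the margin typically is, what happens for nonlinear constraints, and whether the $2^m$ possible active sets really obstruct an efficient algorithm.

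The known genericity results are qualitative. LICQ holds for almost every perturbation [14], and stationary points are generically nondegenerate [8]. Yomdin's quantitative Sard theorem [17, 18] supplies margins, but its constants are not polynomial in the dimension, and it would have to be applied to every active set. Recent algorithms reach one B-stationary point by solving combinatorial subproblems [12]. In the worst case, even bilevel linear programming with $d=1$ is NP-complete [16].

Polynomial bounds under random perturbation are known for polyhedral problems, notably the simplex method [4, 15] and the Lasso path [9]. Among nonlinear results, the closest we know is [3], which bounds singular values along a perturbed homotopy path; it does not assume monotonicity, and its running time is exponential in the dimension. Random tilts of monotone maps are used for a statistical purpose in [2]. Our noise model is that of [5].

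We show that, on a bounded region and for fixed $d$, the margin is inverse polynomial with high probability (Theorem 2). We deduce that all B-stationary points in the region are well conditioned (Theorem 3) and can be listed with polynomial work (Theorem 4). The list includes any global minimizer in the region. Strong monotonicity is not assumed, so the lower-level solution need not be unique or continuous in $x$. The main step is to prove that, near every feasible point, all but $O(d)$ variables can be stably eliminated, and that polynomially many such eliminations suffice.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and index sets as subscripts select subvectors and submatrices. A *disc* is a Euclidean ball in an affine subspace. Constants in $O(\cdot)$ are absolute, while those in $O_d(\cdot)$ depend only on $d$.

## 2 Some Preliminaries

Let $Z=[0,1]^n$, $\Omega=[-1,2]^n$ and $r=2d+2$. We regard (1) as a problem on $\Omega$ and assume:

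- **(A1)** $f,F,g$ are of class $C^r$, and their derivatives of orders $1,\dots,r$ have norm at most 1 on $\Omega$.
- **(A2)** $(y-y')^T(F(x,y)-F(x,y'))\ge0$ for all $x\in[0,1]^d$ and $y,y'\in[0,2]^m$.
- **(A3)** The components of $q,b,c$ are independent and have densities at most $\phi$, where $\phi\ge1$. Moreover, $\|c\|_\infty\le1$.

The vector $c$ is not used before Theorem 3.

**Note 1:** Other boxes and derivative bounds reduce to these by scaling, which for fixed $d$ changes $\phi$ by a factor polynomial in those bounds. Assumption (A2) covers the KKT systems of smooth convex programs and of monotone variational inequalities with smooth convex constraints. There $y$ includes the multipliers, and $q$ tilts the objective or operator and shifts the right-hand sides.

Write $\chi_k$ for any of the constraint functions $G_i$, $H_i$ and $-g_j-b_j$. A point is *$t$-feasible* if all $\chi_k\ge0$ and $\min\{G_i,H_i\}\le t$ for all $i$. At such a point, $\chi_k$ is *$t$-active* if $\chi_k\le t$. We say that the *uniform LICQ holds at level $t$* if

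$$\Big\|\sum_k\lambda_k\nabla\chi_k(z)\Big\|>t$$

for every $t$-feasible $z\in Z$ and every unit vector $\lambda$ indexed by the $t$-active constraints. This implies the condition of [7] on $Z$, with $\epsilon=\eta=t$.

A feasible $z$ is *B-stationary* if $\nabla f(z)+c$ has nonnegative inner product with every vector in the tangent cone of the feasible set. For a given set of constraints, put

$$\Phi(z,\lambda):=\Big(\nabla f(z)+c-\sum_k\lambda_k\nabla\chi_k(z),\ (\chi_k(z))_k\Big).$$

Call $\lambda_k$ *signed* if it belongs to some $g_j$, or to a pair $G_i,H_i$ that lies entirely in the set. A feasible $z$ is B-stationary if, for its active set, $\Phi(z,\lambda)=0$ has a solution whose signed multipliers are nonnegative. Under LICQ the converse also holds [13].

We apply the next theorem only in dimension $O(d)$.

**Theorem 1** (Yomdin [17]; see also [18, Chapter 9]) *Let $\Theta$ be a $C^k$ map from a ball of radius at most 1 in $\Re^a$ to $\Re^\ell$, where $a\ge\ell\ge1$, with derivatives of orders $1,\dots,k$ bounded by 1. Let $\sigma_1\ge\dots\ge\sigma_\ell\ge0$ and $0<\tau\le1$. Consider the points where, for each $i$, the $i$th singular value of $D\Theta$ is at most $\sigma_i$. Their image can be covered by*

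$$C(a,\ell,k)\sum_{i=0}^{\ell}\sigma_1\cdots\sigma_i\,\tau^{-i-(a-i)/k}$$

*balls of radius $\tau$.*

Call $v$ a *$\tau$-critical value* of $\Theta$ if $\|\Theta(s)-v\|\le\tau$ and $\|D\Theta(s)^T\alpha\|\le\tau$ for some $s$ and some unit vector $\alpha$. Taking $\sigma=(1,\dots,1,\tau)$ shows that, when $k\ge2(a-\ell+1)$,

$$\operatorname{vol}\{\tau\text{-critical values}\}\le C'(a,\ell,k)\,\tau^{1/2}.\tag{2}$$

This bound also holds for $a<\ell$, because $\Theta$ is Lipschitz continuous.

The following two lemmas use the familiar choice of a largest minor. For the principal-minor version with symmetric matrices, compare [10].

**Lemma 1** *Take a $j$-dimensional disc of radius $\varrho$ in $\Re^m$, and let $0<h\le\varrho/m^2$. Its projection onto some set $T$ of $j$ coordinates contains a cube of the grid $h\mathbb Z^T$.*

**Proof.** Let the columns of $Q$ be an orthonormal basis for the directions of the disc, and choose the rows $T$ to maximize $|\det Q_T|$. By Cramer's rule, the entries of $QQ_T^{-1}$ lie in $[-1,1]$, so $\|Q_T^{-1}\|\le m$. The projection therefore contains a ball of radius $\varrho/m$, and with it a grid cube containing the center. ■

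**Lemma 2** *Let $M$ be a positive semidefinite matrix, not necessarily symmetric, of order at most $m$, and let $\delta>0$. There is a possibly empty index set $U$ such that $\|M_{UU}^{-1}\|\le2m/\delta$ and the Schur complement $M/M_{UU}$ has norm at most $2m\delta$.*

**Proof.** Choose $U$ to maximize $\delta^{-|U|}\det M_{UU}$. The matrices $\delta M_{UU}^{-1}$ and $\delta^{-1}(M/M_{UU})$ are positive semidefinite. Each of their principal minors is the value of the maximized quantity at another index set divided by its value at $U$, so it lies in $[0,1]$. For a principal submatrix $\begin{pmatrix}\alpha&\beta\\ \beta'&\alpha'\end{pmatrix}$ of either matrix,

$$(\beta+\beta')^2\le4\alpha\alpha'\le4,\qquad(\beta-\beta')^2\le4(\alpha\alpha'-\beta\beta')\le4.$$

Thus all entries lie in $[-2,2]$. ■

## 3 A Reduction to Bounded Dimension

From now on, $K$ is any number with

$$K\ge K_d\,(n+p)\,\phi,\tag{3}$$

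where $K_d\ge100$ is a sufficiently large constant depending only on $d$. Set

$$J:=24d,\qquad\theta:=K^{-30},\qquad\rho:=\theta^5,\qquad L:=K^2/\rho.$$

For $x\in[0,1]^d$, define the compact set of approximate lower-level solutions

$$\Sigma(x,q,\epsilon):=\{y\in[0,2]^m:\ \|F(x,y)+q-w\|\le\epsilon\ \text{ for some } w\ge0 \text{ with } w^Ty=0\}.$$

Two complementary pairs satisfy $(y-y')^T(w-w')\le0$. Hence (A2) gives

$$(y-y')^T(q-q')\le2\epsilon\|y-y'\|\qquad\forall\,y\in\Sigma(x,q,\epsilon),\ y'\in\Sigma(x,q',\epsilon).\tag{4}$$

In Lemmas 3–5, $x$ is fixed. Lemma 3 is a quantitative form of the fact that a monotone operator has $j$-dimensional values only on a set of codimension at least $j$; see [1].

**Lemma 3** *Outside an exceptional set of $q$ of probability at most $\theta^J$, the set $\Sigma(x,q,\theta^4)$ can be covered by at most $\theta^{-2J}$ sets of diameter at most $4\theta$.*

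**Proof.** Denote the set by $\Sigma$ and assume it is nonempty. By John's theorem, $\operatorname{conv}\Sigma$ contains an ellipsoid whose dilation by $m$ about its center contains $\Sigma$.

Suppose that fewer than $J$ semiaxes exceed $\theta/m$. Then $\Sigma$ lies within distance $\theta$ of an affine subspace of dimension less than $J$. It is therefore covered by $(3\sqrt m/\theta)^J\le\theta^{-2J}$ balls of radius $2\theta$.

Otherwise $\operatorname{conv}\Sigma$ contains a $J$-dimensional disc of radius $\theta/m$. By Lemma 1, its projection onto some $T$ with $|T|=J$ contains a grid cube of side $h=\theta/K^3$. Fix $T$, the cube, and the components of $q$ outside $T$. If $q$ and $q'$ both have this property, then (4) gives $(y-y')^T(q-q')\le4\sqrt m\,\theta^4$, and this inequality extends to the two convex hulls. Choosing points that project onto suitable opposite corners of the cube yields

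$$h\|q-q'\|_1\le4\sqrt m\,\theta^4.$$

Summing over $T$ and the cubes bounds the probability of this case by

$$m^J(2/h)^J(4\phi\sqrt m\,\theta^4/h)^J\le(K^8\theta^2)^J\le\theta^J.\qquad■$$

**Lemma 4** *Except with probability $2\theta^{J/2}$, no $y\in\Sigma(x,q,\rho^2)$ has $3J$ indices with $y_i\le\rho$ and $|G_i(x,y)|\le2\rho$.*

**Proof.** Fix a set $I$ of $3J$ indices. Setting $y_I=0$ and deleting the rows in $I$ leaves a monotone problem that does not involve $q_I$. Lemma 3 applies to this smaller problem.

Suppose $y$ satisfies the stated inequalities on $I$, and let $\bar y$ be $y$ with those components set to zero. Since $\|y-\bar y\|\le\sqrt m\rho$, the point $\bar y$ solves the smaller problem with residual at most $\theta^4$. Also, $|F_i(x,\bar y)+q_i|\le\theta/2$ for $i\in I$. Unless the smaller problem is exceptional, $q_I$ therefore lies in one of at most $\theta^{-2J}$ cubes of side $5\theta$ determined by the other components of $q$. The total probability is at most

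$$m^{3J}\big(\theta^J+\theta^{-2J}(5\phi\theta)^{3J}\big)\le2K^{3J}\theta^J\le2\theta^{J/2}.\qquad■$$

A nearly singular Jacobian produces discs of radius about $\rho$ with residual about $\rho^2$. At that scale the count in Lemma 3 gains nothing. We overcome this by using (4) twice.

**Lemma 5** *Except with probability $2\theta^{J/2}$, the set $\Sigma(x,q,\rho^2)$ contains no $3J$-dimensional disc of radius $\rho/2$.*

**Proof.** By Lemma 1, the projection of such a disc onto some $T$ with $|T|=3J$ contains a grid cube of side $h=\rho/K^2$. Fix $T$, the cube, and the components of $q$ outside $T$. Let $\mathcal Q$ consist of the vectors $q$ that admit such a disc and are not exceptional in Lemma 3. For each of them, choose one disc and call its center $y(q)$. Applying (4) to points over opposite corners of the cube gives

$$\|q-q'\|_1\le2K^2\rho\,\big(\|y(q)-y(q')\|+\rho\big)\qquad\forall\,q,q'\in\mathcal Q.\tag{5}$$

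The right side is at most $K^3\rho$, and $\rho^2+K^3\rho\le\theta^4$. So, for any one $q^*\in\mathcal Q$, all the centers lie in $\Sigma(x,q^*,\theta^4)$. By Lemma 3, they are covered by at most $\theta^{-2J}$ sets of diameter $4\theta$.

A second use of (5) now covers $\mathcal Q$ by as many cubes of side $10K^2\rho\theta$. Including the exceptional set, the probability is at most

$$\theta^J+m^{3J}(2K^2/\rho)^{3J}\,\theta^{-2J}\,(10\phi K^2\rho\theta)^{3J}\le\theta^J+K^{15J}\theta^J\le2\theta^{J/2}.\qquad■$$

For $S\subseteq\{1,\dots,m\}$, let $R$ be its complement and write $z=(s,y_R)$, where $s=(x,y_S)$ has dimension $n_S=d+|S|$. Call $z\in Z$ *$S$-regular* if $R$ has a partition $(U,V)$ with

$$y_U>\rho,\quad y_V=0,\quad G_V(z)>\rho,\quad\|G_U(z)\|\le L^{-4},\quad\big\|(\partial F_U/\partial y_U)(z)^{-1}\big\|\le L,$$

the vector inequalities being componentwise. This property does not involve $q_S$, $b$ or $c$.

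**Proposition 1** *With probability at least $1-1/K$, every $z=(x,y)\in Z$ with $y\in\Sigma(x,q,L^{-4})$ is $S$-regular for some $S$ with $|S|\le9J$.*

**Proof.** Take a grid in $[0,1]^d$ with covering radius $\rho^2/4$ and at most $\theta^{-11d}$ points. The conclusions of Lemmas 4 and 5 hold at all grid points, except with probability $4\theta^{J/2-11d}\le1/K$. Assume that they do.

Given $z$, let $w$ be as in the definition of $\Sigma$ and let $\tilde x$ be a nearest grid point. Since $L^{-4}\le\rho^2/4$, we have $y\in\Sigma(\tilde x,q,\rho^2/2)$. Put

$$P=\{i:y_i>\rho\},\qquad V=\{i:G_i(z)>\rho\},$$

and let $I$ contain the remaining indices. Then $w_P=0$ and $y_V=0$, and Lemma 4 gives $|I|<3J$.

By (A2), the matrix $M=(\partial F_P/\partial y_P)(z)$ is positive semidefinite. Lemma 2 with $\delta=\rho/(4m)$ gives $U\subseteq P$ with $\|M_{UU}^{-1}\|\le L$. The vectors $u$ supported on $P$ with $(Mu_P)_U=0$ form a space of dimension $|P\setminus U|$, and they satisfy $\|Mu_P\|\le(\rho/2)\|u\|$.

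Suppose $|P\setminus U|\ge6J$. Then this space has a $3J$-dimensional subspace on which $(\partial F_I/\partial y)(z)u=0$. Take $u$ in that subspace with $\|u\|\le\rho/2$. We have $y+u\in[0,2]^m$ and $G_V(\tilde x,y+u)>0$, and Taylor's theorem gives

$$\|(G(\tilde x,y+u)-w)_{P\cup I}\|\le\rho^2/2+\rho^2/4+\rho^2/8<\rho^2.$$

Replacing $w_V$ by $G_V(\tilde x,y+u)$ shows that $y+u\in\Sigma(\tilde x,q,\rho^2)$. This contradicts Lemma 5. Hence $S=I\cup(P\setminus U)$ has the required properties. ■

The implicit function theorem now eliminates $y_R$ locally. In general there could be exponentially many sheets over the same $s$, but monotonicity allows only one.

**Lemma 6** *For each $S$ and $q_R$ there are at most $L^{4n_S}$ maps $\psi(s)=(s,y_R(s))$, called charts, each defined on a ball of radius $\nu=L^{-3}$ and each with a partition $(U,V)$ of $R$, such that:*

*(a) Along each chart, $G_U=0$, $y_V=0$ and $\|(\partial F_U/\partial y_U)^{-1}\|\le2L$. Moreover, $\|D^k\psi\|=O_d(L^{2k-1})$ for $1\le k\le r$.*

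*(b) For every $S$-regular $z=(s,y_R)$, some chart has the same partition, has its center within $\nu/2$ of $s$, and satisfies $\|z-\psi(s)\|\le2L\|G_U(z)\|$.*

**Proof.** Let $z^0=(s^0,y^0_R)$ be $S$-regular, and put $A=(\partial F_U/\partial y_U)(z^0)$. For $\|s-s^0\|\le\nu$, the map

$$y_U\mapsto y_U-A^{-1}G_U(s,y_U,0)\tag{6}$$

has Lipschitz constant at most $5/L$ on the ball $\|y_U-y_U^0\|\le4L\nu$. It moves the center by at most $L(\|G_U(z^0)\|+\|s-s^0\|)\le2L\nu$. So it has a fixed point within twice that distance of $y_U^0$. Together with $y_V=0$, this defines $\psi(s)$.

The point $\psi(s)$ is within $5L^{-2}$ of $z^0$. Hence $y_U>\rho/2$ and $G_V>\rho/2$ there, and the inverse Jacobian has norm at most $2L$. Differentiating $G_U(\psi(s))=0$ gives $\|D\psi\|\le3L$. For $k\ge2$, it expresses $D^ky_U$ as the inverse Jacobian applied to a sum of terms

$$D^lF_U[D^{k_1}\psi,\dots,D^{k_l}\psi],\qquad l\ge2,\quad k_1+\dots+k_l=k.$$

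By induction each term is $O_d(L^{2k-2})$, which proves (a).

For $s\in[0,1]^{n_S}$, the vector $y_R(s)$ solves the variational inequality on $[0,2]^R$ with map $G_R(s,\cdot)$. It is an isolated solution, since it is strictly complementary, has components below 2, and has a nonsingular Jacobian. The solution set of a monotone variational inequality is convex [6, Theorem 2.3.5]. Thus $y_R(s)$ is the only solution.

Cover $[0,1]^{n_S}$ by at most $L^{4n_S}$ cubes of diameter $\nu/2$. For each cube containing the $s$-part of an $S$-regular point, construct a chart from one such point. Let $z=(s,y_R)$ be any other $S$-regular point over that cube. The construction applied to $z$ gives a solution at $s$ that is within $2L\|G_U(z)\|$ of $z$ and has the same support on $R$. By uniqueness, this solution is $\psi(s)$. This proves (b). ■

## 4 Uniform LICQ and Nondegeneracy

**Theorem 2** *Assume (A1)–(A3) and (3). There is an absolute constant $C$ such that, with probability at least $1-2/K$, both of the following hold:*

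*(a) The uniform LICQ holds at level $t=K^{-Cd}$.*

*(b) The solutions $z\in Z$ of the complementarity constraints have at most $K^{Cd}$ different sets of active constraints among the $G_i,H_i$.*

**Proof.** Assume the conclusion of Proposition 1. Every exact solution in $Z$ then lies on a chart with $|S|\le9J$. There are $K^{O(d)}$ such charts, and each determines the active constraints outside $S$. There are at most $3^{9J}$ possibilities on $S$, so (b) follows.

Suppose (a) fails at a $t$-feasible $z\in Z$. Let $z'=(x,y')$ be obtained by setting to zero every $y_i\le t$. Take $w_i=G_i(z)$ for those indices and $w_i=0$ for the others. This shows that $y'\in\Sigma(x,q,2\sqrt m\,t)$. For large $C$, the point $z'=(s',y'_R)$ is therefore $S$-regular for some $S$ with $|S|\le9J$. Lemma 6 gives a chart for which

$$\hat z:=\psi(s')\quad\text{satisfies}\quad\|\hat z-z\|\le(4L+1)\sqrt m\,t\le L^2t.$$

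The $t$-active constraints at $z$ fall into three groups:

- the functions $G_U$;
- the coordinates $y_{V\cup N}$, where $N=\{i\in S:y_i\le t\}$;
- a set $\mathcal A$ of functions $G_i$ with $i\in S$ and functions $-g_j-b_j$.

Put $a=n_S-|N|$ and $\ell=|\mathcal A|$. Since $\mathcal A$ contains $G_i$ for every $i\in S\setminus N$, we have $a-\ell\le d$.

Restrict $\psi$ to $y_N=0$ and measure $s$ in units of $\nu$, so that its domain becomes a ball of radius at most 1 in $\Re^a$. Along this restriction, write the constraints in $\mathcal A$ as $\Theta-v$, where $v$ collects their random constant terms. By Lemma 6(a), the $k$th derivatives of $\psi$ and $\Theta$ are now $O_d(L^{-k-1})$, hence at most 1. The map $\Theta$ is determined by $q_R$, and $v$ is independent of $q_R$. With $\tau=L^4t$, we have $\|\Theta(s')-v\|\le\tau$.

We claim that $v$ is a $\tau$-critical value. If $\ell>a$, we keep only $a+1$ of these constraints, and the claim is automatic. Otherwise, split the unit vector violating (a) into parts $\beta,\mu,\alpha$ for the three groups, in the order listed. Let $\zeta$ be the corresponding combination of gradients at $\hat z$. By (A1),

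$$\|\zeta\|\le t+2\|\hat z-z\|\le3L^2t.$$

Reading first the $U$-components of $\zeta$ and then its $(V\cup N)$-components gives

$$\|\beta\|\le2L(\|\zeta\|+2\|\alpha\|),\qquad\|\mu\|\le\|\zeta\|+2\|\alpha\|+\|\beta\|.$$

Hence $1\le11L\|\alpha\|+5L\|\zeta\|$. For large $C$ this yields $\|\alpha\|\ge1/(22L)$, and in particular $\ell\ge1$. The first two groups of constraints vanish identically along the restricted chart, so $D\Theta^T\alpha=D\psi^T\zeta$. Consequently

$$\|D\Theta(s')^T\alpha\|\le66L^3t\,\|\alpha\|\le\tau\|\alpha\|,$$

which proves the claim.

For each $S$, condition on $q_R$. Since $r\ge2(a-\ell+1)$, inequality (2) bounds the probability for each choice of chart, $N$ and $\mathcal A$ by $O_d(\phi^{a+1}\tau^{1/2})$. Here $a\le217d$ and $|\mathcal A|\le a+1$, so there are $K^{O(d)}$ choices in all. The total probability is at most $K^{O(d)}t^{1/2}$, which is at most $1/K$ when $C$ is a large enough absolute constant. ■

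**Note 2:** In particular, with probability at least $1-2/K$, all $m$ singular values of $DF$ exceed $K^{-Cd}$ everywhere on the level set $\{z\in Z:F(z)=-q\}$. This is the Sard theorem mentioned in the abstract.

**Theorem 3** *Assume (A1)–(A3) and (3). There is a constant $C_d$, depending only on $d$, such that the following holds with $\tau=K^{-C_d}$ and probability at least $1-3/K$. The conclusions of Proposition 1 and Theorem 2 hold, and at every B-stationary point $z\in Z$, with its multiplier vector $\lambda$:*

*(a) every inactive constraint and every signed multiplier has value at least $\tau$;*

*(b) $\|\lambda\|\le1/\tau$ and $\|D\Phi(z,\lambda)^{-1}\|\le1/\tau$.*

**Proof.** In this proof, "polynomial" means at most $K^{O_d(1)}$. Work on the event of probability at least $1-2/K$ constructed in the proof of Theorem 2. Then $\lambda$ exists and is unique, and $\|\lambda\|\le\Lambda:=(1+\sqrt n)/t$. Also, $z=\psi(s)$ for some chart.

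Define $N$, $\mathcal A$, $\Theta$ and $v$ as before, now using the exactly active constraints and the unscaled, unrestricted chart. LICQ gives $|\mathcal A|\le n_S$. Let $\alpha$ and $\mu$ be the multipliers of $\mathcal A$ and $y_N$. Put $\tilde f(s)=f(\psi(s))+c_R^Ty_R(s)$ and, for $s$ with $y_N=0$, define

$$\Psi(s,\alpha,\mu):=\Big(\nabla\tilde f(s)-D\Theta(s)^T\alpha-\sum_{i\in N}\mu_i\nabla_s y_i,\ \ \Theta(s)\Big).$$

Multiplying the stationarity equation by $D\psi^T$ gives

$$\Psi(s,\alpha,\mu)=(-c_s,\,v),\tag{7}$$

where $c_s$ is the part of $c$ belonging to $s$. This is a square system of order $n_S+|\mathcal A|=O(d)$. Given $q_R$ and $c_R$, the map $\Psi$ is fixed, while the right side has independent components with densities at most $\phi$.

Measure $s$ in units of $\nu$ from the center of the chart, and measure the multipliers in units of $2\Lambda$. The solution of (7) then has norm at most $1/\sqrt2$. The first two derivatives of $\Psi$ are polynomially bounded on the unit ball. After division by that bound, (2) applies with $k=2$. For small $\tau_0$, it shows that each of the following occurs at such a solution with probability at most a polynomial times $\tau_0^{1/2}$:

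1. The least singular value of $D\Psi$ is at most $\tau_0$.
2. A given constraint outside $\mathcal A$, either some $G_i$ with $i\in S$ or some $-g_j-b_j$, has absolute value at most $\tau_0$. Here we append that constraint, with its own random constant, to (7).
3. A given unknown among $y_{S\setminus N},\alpha,\mu$ has absolute value at most $\tau_0$. Here we set that unknown to zero.

In the last two cases there are more equations than unknowns, and they hold up to a polynomial times $\tau_0$. The number of choices of charts, index sets and cases is polynomial. A suitable $\tau_0=K^{-O_d(1)}$ therefore excludes them all, except with probability $1/K$. The inactive constraints indexed by $R$ exceed $\rho$, so (a) follows.

For (b), select from $\Phi=0$ the equations $G_U=0$, $y_{V\cup N}=0$ and the $R$-components of the gradient equation. Consider their Jacobian with respect to $y_{R\cup N}$ and the multipliers of $G_U$ and $y_V$. It is block triangular. Up to sign, its diagonal blocks are identity matrices, $\partial F_U/\partial y_U$ and the transpose of that matrix. Its inverse is thus polynomially bounded.

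Eliminating these unknowns from the remaining equations gives (7), so the corresponding Schur complement of $D\Phi$ is $D\Psi$. The block inversion formula now gives a polynomial bound on $\|D\Phi^{-1}\|$. Taking $C_d$ large enough completes the proof. ■

## 5 An Algorithm for All B-Stationary Points

Let $\tau$ be as in Theorem 3, with $C_d$ enlarged if necessary so that $\tau\le\min\{t,L^{-3}\}$. Put $h=\tau^{12}$. For every $S$ with $|S|\le9J$, take a grid in $[0,1]^{n_S}$ with covering radius $h$. Perform the following steps for each grid point $s$.

**Step 1:** Compute, to within distance $h$, the solution $y_R$ of the variational inequality on $[0,2]^R$ with map $y_R\mapsto G_R(s,y_R)+hy_R$. Set $z^0=(s,y_R)$. [**Comment:** Projected iteration with step $h/4$ contracts by the factor $(1-h^2/4)^{1/2}$, so $O(h^{-2}\log(m/h))$ iterations suffice.]

**Step 2:** Select the constraints with $\chi_k(z^0)<\tau/2$. Discard $s$ unless $z^0\in[0,3/2]^n$ and at least one of $G_i,H_i$ is selected for each $i$. Form $\Phi$ for the selected set, and choose $\lambda^0$ to minimize $\|\Phi(z^0,\lambda)\|$.

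**Step 3:** Discard $s$ unless every signed component of $\lambda^0$ is at least $\tau/2$ and

$$\|\lambda^0\|\le2/\tau,\qquad\|D\Phi(z^0,\lambda^0)^{-1}\|\le2/\tau,\qquad\|\Phi(z^0,\lambda^0)\|\le\tau^6.$$

**Step 4:** Take $O(\log\log(1/\epsilon))$ Newton steps for $\Phi=0$ from $(z^0,\lambda^0)$, and output the resulting $z$.

**Theorem 4** *Assume (A1)–(A3) and (3), and let $0<\epsilon\le1/10$. The algorithm uses $K^{O_d(1)}\log\log(1/\epsilon)$ operations on real numbers and evaluations of $f,F,g$ and their first two derivatives. Every output is within $\epsilon$ of a B-stationary point of (1). With probability at least $1-3/K$, there are at most $K^{O_d(1)}$ B-stationary points in $Z$, and each is within $\epsilon$ of an output.*

**Proof.** There are $K^{O_d(1)}$ pairs $(S,s)$, which gives the bound on the work.

Suppose a pair reaches Step 4. Near $(z^0,\lambda^0)$, the Jacobian $D\Phi$ has Lipschitz constant $O(1/\tau)$. Its inverse at the starting point has norm at most $2/\tau$, and the first Newton step has length at most $2\tau^5$. The product of these three numbers is $O(\tau^3)$. By the Newton–Kantorovich theorem, the iterates converge quadratically to a zero within $4\tau^5$ of the start, and this zero is unique within distance $\tau^3$.

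At this zero, the selected constraints vanish, the other constraints are positive, and the signed multipliers are positive. The limit is therefore feasible and B-stationary.

Now assume the event of Theorem 3. Let $z^*\in Z$ be B-stationary, with multipliers $\lambda^*$. Choose $S$ with $|S|\le9J$ for which $z^*=(s^*,y_R^*)$ is $S$-regular, and choose a grid point $s$ within $h$ of $s^*$. Apply the contraction (6) at $z^*$, with $G_U+hy_U$ in place of $G_U$. It yields a solution of the problem in Step 1 within $4L\sqrt m\,h$ of $y_R^*$. That problem is strongly monotone and has only one solution. Hence $\|z^0-z^*\|\le L^2h$.

By Theorem 3(a), Step 2 selects exactly the constraints active at $z^*$. Their gradient matrix at $z^0$ has least singular value at least $\tau/2$, by Theorem 2(a). Since $\|\lambda^*\|\le1/\tau$, it follows that

$$\|\lambda^0-\lambda^*\|=O(h/\tau^3),\qquad\|\Phi(z^0,\lambda^0)\|\le\|\Phi(z^0,\lambda^*)\|=O(h/\tau^2).$$

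Theorem 3 then shows that all tests in Step 3 are passed. By local uniqueness, Newton's method converges to $(z^*,\lambda^*)$. Each pair $(S,s)$ has at most one limit, which also bounds the number of B-stationary points in $Z$. ■

**Note 3:** If (1) has a global minimizer in $Z$, then on the same event the least objective value among the outputs is within $(1+\sqrt n)\epsilon$ of the optimal value. Without perturbation, even minimizing a $C^r$ function over a $d$-dimensional box requires on the order of $\epsilon^{-d/r}$ evaluations in the worst case [11].

## 6 Some Examples

**Example 1 (monotonicity cannot be dropped).** Let $m=2k$, write $y=(u_1,v_1,\dots,u_k,v_k)$, and put $v_0=0$. Consider

$$0\le u_i\perp u_i-v_{i-1}+\xi_i\ge0,\qquad0\le v_i\perp v_i-\tfrac32v_{i-1}+3u_i-\xi_i'\ge0,$$

with $\xi_i$ uniform on $[0.5,0.55]$ and $\xi'_i$ uniform on $[0.05,0.1]$. The matrix is unit lower triangular, so it is a P-matrix and the solution is unique. Induction gives $0<v_i<1$ and $0\le u_i\le1/2$.

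At this solution, the gradient $\nabla v_i-\frac32\nabla v_{i-1}+3\nabla u_i$ is active, and so is either $\nabla u_i$ or $\nabla u_i-\nabla v_{i-1}$. Subtracting three times the latter leaves $\nabla v_i\mp\frac32\nabla v_{i-1}$. With suitable coefficients $\pm(2/3)^{i-1}$, these vectors telescope to $\pm(2/3)^{k-1}\nabla v_k$.

Thus the uniform LICQ fails at level $(2/3)^{k-1}$ for every realization. Dividing $G$ by 5 gives (A1) and (A3) with $\phi=100$ and preserves this conclusion.

**Example 2 (the exponent must grow linearly with $d$).** Let $k\ge8$, $\kappa=4/k$ and $m=kd+1$. Define

$$G_{il}=y_{il}-x_i+\xi_{il}\quad(1\le i\le d,\ 1\le l\le k),\qquad G_m=y_m-\sum_{i=1}^d\kappa^{i-1}x_i+\xi_0,$$

with $\xi_{il}$ uniform on $[(l-1)/k,\,l/k]$ and $\xi_0$ uniform on $[1/2,1]$. The lower level is affine and strongly monotone.

Put $\gamma_1=\xi_0$. Given $\gamma_i\in[1/2,1]$, the interval $[\gamma_i-\kappa,\gamma_i-\kappa/2]$ contains some $\xi_{il}$. Choose $x_i=\xi_{il}$, and put $\gamma_{i+1}=(\gamma_i-x_i)/\kappa\in[1/2,1]$. At the resulting feasible point, $d$ pairs have both members equal to zero. In addition, $y_m=0$ and $0<G_m\le\kappa^d$.

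So at least $n+1$ constraints are $\kappa^d$-active, and the uniform LICQ fails at that level. After dividing $G$ by $k$, assumptions (A1)–(A3) hold with $\phi=k^2$, and (3) allows $K=O_d(k^3)$. Letting $k\to\infty$ shows that the exponent $Cd$ in Theorem 2(a) cannot be replaced by any number below $d/3$.

## 7 Conclusion

For smooth monotone MPECs on a bounded region with a fixed number of design variables, random constant terms make the uniform LICQ hold with an inverse polynomial margin, with high probability. If the objective is also randomly tilted, all B-stationary points in the region can be approximated with polynomial work in the real-number model. Our exponents are large and have not been optimized, so the algorithm establishes tractability and is not proposed for practical use. We do not know whether the results extend to semidefinite complementarity constraints.
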